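\documentclass[11pt,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Nn}{{\cal N}}
\newcommand{\idea}[2]{\noindent\emph{Proof idea.} #1 (Complete proof in Appendix~\ref{#2}.)\medskip}

\begin{document}

\title{On the Optimal Effectiveness of Punishments in Epidemic Dissemination over Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the repeated epidemic dissemination game of Vila\c{c}a and Rodrigues, in which the source is obedient and accusations are relayed faithfully, with known delays, to some of the nodes. Their main theorem gives a sufficient benefit-to-cost ratio for cooperation, under two assumptions on the evolution of the reliability, when every in-neighbor of a defector is informed. We determine the exact critical ratio on every directed graph, including graphs where only some in-neighbors can be informed. Above this ratio, patient nodes cooperate in a belief-free equilibrium with deterministic punishments of bounded length. At or below it, no punishing profile is even a Nash equilibrium, for a class of monitors that contains all private monitors of the original model. When every in-neighbor is informed, $\tau$ stages of punishment come within a factor of exactly $1+1/\tau$ of the optimal ratio, whatever the delays.
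\keywords{Epidemic Dissemination, Repeated Games, Private Monitoring.}
\end{abstract}

\section{Introduction}
In an epidemic protocol, a node that receives a message passes it to each of its neighbors with some probability. Redundant paths make the protocol reliable. They also make it hard to discipline a selfish node, since a free-rider that is cut off by one neighbor keeps receiving messages from the others.

Vila\c{c}a and Rodrigues~\cite{VR13} modeled this situation as a repeated game. Node $i$ earns $\beta_i$ per message received and pays $\gamma_i$ per copy sent, and the protocol asks it to send $\bar p_i$ copies of each message on average. Defections produce accusations, which reach some nodes after a delay. The \emph{effectiveness} of a punishment scheme is the range of ratios $\beta_i/\gamma_i$ for which it can be an equilibrium. A ratio above $\bar p_i$ is always necessary.

The main theorem of~\cite{VR13} (Theorem~47) concerns \emph{full indirect reciprocity}, where all in-neighbors of a defector eventually hear of the defection. It states that a ratio above $1+c$ times the largest forwarding load is sufficient, for some constant $c>0$. Punishments must overlap for longer than the maximum delay, and two assumptions on the reliability must hold after every history. One of them, which supplies $c$, bounds how far the reliability can fall from one stage to a later one. It can fail when the only supplier of a node is about to be punished. For graphs where some in-neighbors cannot be informed, the bounds on the effectiveness in~\cite{VR13} are all negative.

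We find the optimal effectiveness for every graph. Let $r_i$ be the probability that $i$ receives a message when everybody cooperates. For a set $D$ of out-links of $i$, let $p[D]$ be the part of the load $\bar p_i$ that falls on $D$. Let $r_i^D$ be the reliability that $i$ keeps when it is cut off by all in-neighbors that hear about some link of $D$. The critical ratio of $i$ is
\begin{equation}\label{eq:v}
v_i=\bar p_i+\max_{D\neq\emptyset}\ \frac{p[D]\;r_i^D}{r_i-r_i^D}.
\end{equation}

The inequality $\beta_i/\gamma_i>v_i$ compares cooperation with permanent free-riding in an intact network. The difficulty is to show that it suffices after every history. Different neighbors know about different defections, and punishing one node can dry up the very links whose closure was meant to deter another. Our solution is a period of exclusion followed by a period of mild \emph{probation}. The contributions are the following.

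\begin{itemize}
\item For every graph and every monitor, if $\beta_i/\gamma_i>v_i$ for all $i$, then patient nodes cooperate in a belief-free equilibrium with deterministic, bounded punishments. For regular monitors, which include the private monitors of~\cite{VR13}, the condition is necessary for any punishing profile to be a Nash equilibrium. For sealed monitors, which include full indirect reciprocity, it is necessary for arbitrary strategies (Theorem~\ref{thm:main}).

\item Under full indirect reciprocity, $\tau$ stages of punishment give effectiveness exactly $((1+1/\tau)\max_i\bar p_i,\infty)$. This needs no assumption on the reliability and no relation between $\tau$ and the delays (Theorem~\ref{thm:full}).

\item The necessary condition on the topology found in~\cite{VR13} is also sufficient for the critical ratio to be finite, when all forwarding probabilities are below one. When they are equal and tend to one, we obtain the exact growth rate of the critical ratio, a question raised there (Corollaries~\ref{cor:top} and~\ref{cor:rate}).

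\item The equilibrium survives rare monitoring errors that are common to all observers. With a public coin, a regular monitor and uniform delays, we also determine the patience that punishing profiles require, up to an explicit factor (Propositions~\ref{prop:noise} and~\ref{prop:coin}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:priv} leads to the main theorem and its consequences. Section~\ref{sec:ext} treats errors and patience, and Section~\ref{sec:disc} lists what remains open. The appendices contain the complete proofs.

\section{Related Work}\label{sec:rel}
The game, the notion of effectiveness and the idea of coordinating punishments come from~\cite{VR13}. That paper also derives a necessary ratio for direct reciprocity (Lemma~18) and a necessary condition on the topology (Lemma~38). It shows that, on redundant graphs without full indirect reciprocity, the effectiveness vanishes as the reliability tends to one (Theorem~39). Our proof of necessity extends those arguments from single links to sets of links. The main new step is the matching equilibrium.

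The same authors later studied two other models. In~\cite{VR15}, nodes report strategically, but the graph is complete and a trusted mediator and cryptography are available. In~\cite{VR16}, they give necessary and sufficient conditions for accountability in pairwise exchanges on dynamic networks, using deviators that hide from uninformed nodes. Payoffs there are sums over links, so punishing one node does not weaken the links that supply another.

Folk theorems are known when every player eventually observes every action~\cite{Kin}, when observations arrive with random lags~\cite{FIK}, and when neighbors communicate over a $2$-connected undirected network~\cite{RT,Benso}. They rely on news of a deviation being able to reach all punishers. In our setting some in-neighbors never hear it, and $v_i$ then generally exceeds the minmax bound $\bar p_i$. Enforcement with local information is studied for public goods and bilateral relationships in~\cite{Wol,NP,AM}. In particular, Ali and Miller~\cite{AM} show the value of readmitting offenders, although for a different reason, namely truthful reporting.

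We borrow several tools. Splitting a repeated game into interleaved threads is due to Ellison~\cite{Ell}, and Fudenberg, Ishii and Kominers~\cite{FIK} use it to absorb observation lags. Theorem~\ref{thm:full} is a short application of this device. Ending punishments by a public coin is also from~\cite{Ell}. Belief-free equilibria were defined by Ely, H\"orner and Olszewski~\cite{EHO}. The principle that strict equilibria with bounded recall tolerate small noise appears in the work of Mailath and Morris~\cite{MM}.

\section{Model}\label{sec:model}
We use the game of~\cite{VR13}, with notation indexed by links.

\subsection{System Model}
The directed graph $G=(V,E)$ has a finite set $\Nn$ of nodes and a source $s$ without in-links, so $V=\Nn\cup\{s\}$. Every node is reachable from $s$. We write $E_i$ for the out-links of node $i$, and we assume that $E^*=\bigcup_{i\in\Nn}E_i$ is nonempty. The protocol specifies a \emph{target} $p\in(0,1]^E$. For $D\subseteq E_i$, put $p[D]=\sum_{e\in D}p_e$ and $\bar p_i=p[E_i]$.

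Given $x\in[0,1]^E$, open each link $e$ independently with probability $x_e$. The \emph{reliability} $r_i[x]$ is the probability that an open path leads from $s$ to $i$. We abbreviate $r_i=r_i[p]>0$. The function $r_i[\cdot]$ is nondecreasing and does not depend on the coordinates in $E_i$ (Appendix~\ref{app:epi}).

\subsection{Monitoring Mechanism}
In each stage $t=0,1,\ldots$, every link $e$ has a threshold $\theta_e^t$. The \emph{verdict} on $e\in E^*$ is \emph{defect} if its tail uses a probability below $\theta^t_e$, and \emph{cooperate} otherwise. A \emph{monitor} is a commonly known array of delays $d_k[e]\in\{0,1,\ldots,\infty\}$, for $k\in V$ and $e\in E^*$, with delay zero at both endpoints of $e$. Vertex $k$ receives the stage-$t$ verdict on $e$ at the end of stage $t+d_k[e]$. It \emph{observes} $e$ if this delay is finite.

For $e\in E_i$, the links available to punish a defection on $e$ are
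$$K[e]=\{(k,i)\in E: k\mbox{ observes }e\}.$$
For $D\subseteq E^*$, let $K[D]=\bigcup_{e\in D}K[e]$. Let $\bar d$ be the largest $d_k[e]$ with $(k,i)\in K[e]$, or zero if there is none, and put $\Lambda=\bar d+1$. We say that \emph{delays are uniform} if $G$ has no pair of opposite links and every observer of a link, other than its endpoints, has delay $\bar d$.

Our equilibrium works for every monitor. The converse needs some structure.

\begin{definition}\label{def:reg}
A monitor is \emph{regular} if, for all $i\in\Nn$ and $e,f\in E_i$:
\begin{itemize}
\item[] (M1) every simple path from $s$ to $i$ containing a link whose two endpoints observe $e$ ends with a link of $K[e]$;
\item[] (M2) if the head of $f$ observes $e$, then $K[f]\subseteq K[e]$.
\end{itemize}
\end{definition}

\emph{Direct reciprocity}, where a link is observed only by its endpoints, is regular. So are the following monitors.

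\begin{definition}\label{def:path}
Let $G^+\supseteq G$ be a directed graph on $V$. For $e=(i,j)\in E^*$, let $R[e]$ be the set of vertices reachable from $j$ in $G^+-i$. In a \emph{path monitor}, all observers of $e$ lie in $R[e]\cup\{i\}$, and all in-neighbors of $i$ in $R[e]$ observe $e$. It is \emph{sealed} if, for every such $e$, the observers of any link of $E^*$ with tail in $R[e]$ also lie in $R[e]\cup\{i\}$.
\end{definition}

Both (M1) and (M2) hold because $R[e]$ is closed under the links of $G^+-i$. The private monitors of~\cite{VR13} are path monitors; the extra links of $G^+$ allow, for instance, accusations to reach the source. Three kinds of sealed path monitors are worth noting.
\begin{itemize}
\item \emph{Full indirect reciprocity:} for every $i$ and $e\in E_i$, the set $K[e]$ contains all in-links of $i$, including one from the source if present. Take $G^+$ complete.
\item $G^+=G$, and the graph on $\Nn$ is strongly connected after the removal of any one node. Then $R[e]\cup\{i\}=\Nn$.
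\item $G^+=G$, links between nodes come in opposite pairs, and the observers of each link lie in its biconnected block of the graph on $\Nn$. A block that meets $R[e]$ lies inside $R[e]\cup\{i\}$.
\end{itemize}

\subsection{Game Theoretical Model}
In each stage, node $i$ chooses $(x_e)_{e\in E_i}$ and obtains
$$u_i[x]=r_i[x]\Bigl(\beta_i-\gamma_i\sum_{e\in E_i}x_e\Bigr),\qquad \beta_i,\gamma_i>0.$$
It discounts future stages by $\omega_i\in(0,1)$. Its private history consists of its own actions and the verdicts it has received. We measure the utility of $i$ in units of $\gamma_i$ and write
$$a_i=\beta_i/\gamma_i-\bar p_i,$$
so that cooperation is worth $r_ia_i$ per stage.

\begin{definition}\label{def:rule}
A \emph{threshold rule} gives each $\theta_f^t\in[0,1]$ as a function of $t$ and of the verdicts that both endpoints of $f$ have received before stage $t$, with $\theta^t_f=p_f$ if none of them is \emph{defect}. The source always plays its thresholds. In the \emph{punishing profile} of the rule, every node plays its thresholds after every history.
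\end{definition}

This class contains the punishing strategies of~\cite{VR13}. It keeps their requirement that both ends of a link agree on its threshold, and leaves the timing and strength of punishments free.

A profile is a \emph{belief-free equilibrium} if, after every complete history, the continuation strategy of each node is a best response to those of the others. It is then sequentially rational under every belief system. In particular it is an equilibrium in the sense of~\cite{VR13}, and a Nash equilibrium.

\subsection{Effectiveness}
As in~\cite{VR13}, the effectiveness $\psi[\sigma]$ of a profile is the range of ratios such that, if every $\beta_i/\gamma_i$ lies in it, $\sigma$ is an equilibrium for some discount factors.

Let $r_i^D$ be the reliability of $i$ when the links of $K[D]$ have probability zero and all others are at the target. Define $v_i$ by~(\ref{eq:v}), where $D$ ranges over the nonempty subsets of $E_i$ and a zero denominator gives $\infty$. If $E_i=\emptyset$, put $v_i=0$; such a node has no decision to make.

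\section{Private Monitoring}\label{sec:priv}
We first show that ratios above $v_i$ are necessary. We then introduce a family of punishing profiles and a condition for them to be equilibria, and apply it to full indirect reciprocity and to arbitrary monitors.

\subsection{Generic Results}
The first lemma bounds what any punishing profile can achieve.

\begin{lemma}\label{lem:nec}
Suppose that the monitor is regular and that a punishing profile is a Nash equilibrium. Then, for every $i$ and nonempty $D\subseteq E_i$, we have $a_i>0$ and
\begin{equation}\label{eq:nec}
r_ia_i\ \ge\ \bigl((1-\delta)r_i+\delta r_i^D\bigr)\,(a_i+p[D])
\end{equation}
with $\delta=\omega_i$. Consequently $\beta_i/\gamma_i>v_i$. If delays are uniform, (\ref{eq:nec}) holds with $\delta=\omega_i^\Lambda$.
\end{lemma}
\idea{Node $i$ permanently drops every link whose punishers already react to $D$. The paths that avoid $K[D]$ are never affected.}{app:nec}

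In a general profile, an informed node could defect on purpose in order to alert others. With a sealed monitor, such signals reach nobody new beyond the region that the original accusation could reach.

\begin{lemma}\label{lem:sealed}
Consider a sealed path monitor and any threshold rule. If a Nash equilibrium in arbitrary behavioral strategies plays $p$ in every stage, then $\beta_i/\gamma_i>v_i$ for every $i$.
\end{lemma}
\idea{Under the deviation, the vertices outside that region see the same history as in equilibrium.}{app:nec}

\subsection{Evolution of the Network}
We divide the stages into $\Lambda$ \emph{threads} according to their residue modulo $\Lambda$. The \emph{age} $\alpha_e^t$ of $e\in E^*$ is the least $m\ge1$ such that the verdict on $e$ in stage $t-m\Lambda$ was \emph{defect}, or $\infty$ if there is no such $m$.

\begin{definition}\label{def:sched}
A \emph{schedule} is a nondecreasing map $\phi:\{1,2,\ldots,\infty\}\to[0,1]$ with $\phi[\infty]=1$. The profile $\sigma^\phi$ is the punishing profile with thresholds
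\begin{equation}\label{eq:theta}
\theta_f^t=p_f\prod_{e:\,f\in K[e]}\phi[\alpha_e^t].
\end{equation}
\end{definition}

This is a threshold rule. Indeed, if $f\in K[e]$, both endpoints of $f$ have the verdict on $e$ of stage $t-\Lambda$ by the end of stage $t-1$. Only links into a defector are reduced, and a defection never lowers the defector's own thresholds.

For a vector $\alpha$ of ages and $m\ge0$, let $x^m$ be the vector~(\ref{eq:theta}) for the ages $\alpha_e+m$. This is the play $m$ steps later in the thread if nobody defects. For $D\subseteq E_i$ and $m\ge1$, define $y^m$ in the same way, but with age $m$ for the links of $D$. This is the play if $i$ defects once on $D$.

\begin{lemma}\label{lem:dc}
Suppose that $a_i>0$ for every $i$. The profile $\sigma^\phi$ is a belief-free equilibrium if, for every $i$, every vector of ages and every nonempty $D\subseteq E_i$,
\begin{equation}\label{eq:dc}
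a_i\sum_{m\ge1}\omega_i^{m\Lambda}\bigl(r_i[x^m]-r_i[y^m]\bigr)\ \ge\ r_i[x^0]\,p[D].
\end{equation}
All terms of the sum are nonnegative.
\end{lemma}
\idea{The right side bounds the gain from one deviation, and the left side bounds the ensuing loss from below.}{app:dc}

\subsection{Full Indirect Reciprocity does not need Long Punishments}
For $\tau\in\{1,2,\ldots,\infty\}$, the \emph{exclusion schedule} has $\phi[m]=0$ for the integers $m\le\tau$ and $\phi[m]=1$ otherwise.

\begin{theorem}\label{thm:full}
Under full indirect reciprocity, with any delays, the profile of the exclusion schedule is a belief-free equilibrium if
\begin{equation}\label{eq:full}
a_i\sum_{m=1}^{\tau}\omega_i^{m\Lambda}\ge\bar p_i\qquad\mbox{for every }i,
\end{equation}
and is not a Nash equilibrium otherwise. Its effectiveness is $((1+1/\tau)\max_i\bar p_i,\infty)$. For $\tau=\infty$, condition~(\ref{eq:full}) reads $\omega_i^{\bar d+1}\ge\gamma_i\bar p_i/\beta_i$. If delays are uniform, this last condition is necessary for any punishing profile to be a Nash equilibrium.
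\end{theorem}
\idea{Within a thread, every pending punishment has already begun. If nobody defects again, the reliability can therefore only increase.}{app:full}

Thus one stage of punishment comes within a factor of two of the optimum, and $\tau=\infty$ attains it. Delays affect only the required patience. An approximate form of the bound on $\omega_i$ for permanent punishments appears in~\cite{VR13}.

\subsection{Exclusion with Probation is Optimal}
When $K[D]$ misses some in-links of $i$, the effect of closing it is not monotone in the state of the network. The effect is null while the tails of $K[D]$ are themselves starved of messages. A deviation may then save a lot in the present stage and cost nothing during most of the exclusion. We therefore add a second phase. For $\eta\in(0,1)$ and an integer $\tau\geq1$, the \emph{probation schedule} is
$$\phi[m]=\begin{cases}0&\mbox{if }m\le\tau,\\ 1-\eta&\mbox{if }\tau<m\le2\tau,\\ 1&\mbox{if }m>2\tau.\end{cases}$$
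Probation is mild, so that it barely disturbs the incentives attached to other links. It is long, so that its total cost is large.

Fix numbers $b_i>v_i$, and let $\hat a_i=b_i-\bar p_i>0$ and $M=|E|$. By~(\ref{eq:v}),
$$g=\min_{i}\ \min_{\emptyset\neq D\subseteq E_i}\Bigl(r_i-r_i^D-\frac{p[D]\,r_i^D}{\hat a_i}\Bigr)$$
lies in $(0,1]$. We choose
\begin{equation}\label{eq:par}
A=\max_i\frac{\bar p_i}{\hat a_i},\qquad \eta=\frac{g}{2M^2},\qquad \tau=\Bigl\lceil\frac{1+2A/g}{\eta^{M}}\Bigr\rceil .
\end{equation}
These parameters depend on the monitor only through the sets $K[e]$.

\begin{lemma}\label{lem:key}
For the probation schedule with parameters~(\ref{eq:par}), every $i$, every vector of ages and every nonempty $D\subseteq E_i$,
$$\sum_{m=1}^{2\tau}\bigl(r_i[x^m]-r_i[y^m]\bigr)\ \ge\ \frac{r_i[x^0]\,p[D]}{\hat a_i}+\frac g2 .$$
\end{lemma}
\idea{If $i$ is already excluded for every link of $D$, it receives few messages and saves little. The last stage of the new exclusion, which comes after all older exclusions have ended, outweighs that saving. Otherwise the deviation earns $i$ a whole new probation.}{app:main}

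We can now state the main theorem.

\begin{theorem}\label{thm:main}
Fix a graph, a target and a monitor.
\begin{enumerate}
\item Let $b_i>v_i$ for every $i$. The profile of the probation schedule~(\ref{eq:par}) is a belief-free equilibrium whenever, for every $i$,
$$\frac{\beta_i}{\gamma_i}\ge b_i\qquad\mbox{and}\qquad 1-\omega_i\le\frac{g}{12\,\tau^2(\bar d+1)}.$$
It plays $p$ in every stage, and a defection alters at most $2\tau$ later stages.
\item If the monitor is regular, the following are equivalent:
\begin{enumerate}
\item $\beta_i/\gamma_i>v_i$ for every $i$;
\item some punishing profile is a Nash equilibrium for some discount factors;
\item the profile of some probation schedule is a belief-free equilibrium for all discount factors close enough to one.
\end{enumerate}
In particular, the union of $\psi[\sigma]$ over all punishing profiles is $(\max_iv_i,\infty)$.
\item For a sealed path monitor, these conditions hold if and only if, for some threshold rule and discount factors, some Nash equilibrium in arbitrary strategies plays $p$ in every stage.
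\end{enumerate}
\end{theorem}
\idea{The slack $g/2$ in Lemma~\ref{lem:key} absorbs the discounting in Lemma~\ref{lem:dc}. Lemmas~\ref{lem:nec} and~\ref{lem:sealed} give the converses.}{app:main}

For example, take a path monitor with $G^+=G$, so that the source hears no accusations. Suppose that the graph on $\Nn$ is strongly connected after the removal of any one node. Then $r_i^D=p_{(s,i)}$ for every nonempty $D\subseteq E_i$, where a missing link has probability zero. For a node with out-links, the critical ratio over all strategies is therefore
$$v_i=\frac{\bar p_i\,r_i}{r_i-p_{(s,i)}}.$$

\subsection{Effective Topologies}
For regular monitors, Theorem~\ref{thm:main} reduces questions about the optimal effectiveness to questions about~(\ref{eq:v}). The three corollaries below are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:top}
Suppose that $p_e<1$ for all $e$. Then $v_i<\infty$ if and only if, for every $e\in E_i$, some simple path from $s$ to $i$ ends with a link of $K[e]$.
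\end{corollary}

For a path monitor with $G^+=G$, this says that each out-neighbor of $i$ can reach, in $G-i$, a node on a simple path from $s$ to $i$. That is the necessary condition of~\cite[Lemma~38]{VR13}, which is thus also sufficient for large enough ratios.

The next corollary gives the rate at which redundancy destroys effectiveness. For nonempty $D\subseteq E_i$, consider the sets $Z$ of links such that $i$ is reachable from $s$ in $G-Z$ but not in $G-Z-K[D]$. Let $\lambda[D]$ be their least size, and $n[D]$ the number of them that have this size.

\begin{corollary}\label{cor:rate}
Suppose that $E_i\neq\emptyset$ and that the path condition of Corollary~\ref{cor:top} holds at $i$. Let $p_e=1-z$ for all $e$, with $0<z<1$, and let $\lambda_i=\max_{e\in E_i}\lambda[\{e\}]$. If $\lambda_i=0$, then $v_i=\bar p_i$. Otherwise, as $z\to0$ with the graph and the monitor fixed,
$$v_i=(1+O(z))\;z^{-\lambda_i}\max_{D:\,\lambda[D]=\lambda_i}\frac{|D|}{n[D]}.$$
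\end{corollary}

Finally, single links determine the critical ratio when different links have different punishers.

\begin{corollary}\label{cor:dir}
If $E_i\ne\emptyset$ and the sets $K[e]$, $e\in E_i$, are pairwise disjoint, then the maximum in~(\ref{eq:v}) is attained at a set with one element.
\end{corollary}

This covers direct reciprocity. There, $v_i$ is the limit for long punishments of the necessary ratio in~\cite[Lemma~18]{VR13}, maximized over the out-neighbors of $i$. Hence that limit is tight.

\section{Errors and Patience}\label{sec:ext}

\subsection{Rare Errors are Tolerated}
Suppose that each verdict is reversed with probability $\xi$, independently of everything else, before it is sent to its observers. All observers of a link still receive the same verdict.

\begin{proposition}\label{prop:noise}
Under the hypotheses of Theorem~\ref{thm:main}(1), the same profile remains a belief-free equilibrium if $\xi\le g/(32\tau^2M(1+A))$. In each stage it plays $p$ with probability at least $1-2\tau M\xi$.
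\end{proposition}
\idea{A deviation affects only $2\tau$ stages, which are probably free of errors.}{app:ext}

\subsection{A Public Coin Reduces the Required Patience}
The discount factors in Theorem~\ref{thm:main} are very close to one. Much less patience suffices if a public coin is tossed after each stage and threshold rules may also depend on past tosses. Heads then grants an amnesty for all defections in the thread \emph{except those of the stage just played}.

Suppose that $\beta_i/\gamma_i>v_i$ for all $i$, and define
$$A=\max_i\frac{\bar p_i}{a_i},\qquad B=\max_i\ \max_{\emptyset\neq D\subseteq E_i}\frac{p[D]\,r_i^D}{a_i(r_i-r_i^D)}\ \in[0,1).$$

\begin{proposition}\label{prop:coin}
For every monitor, with a public coin of suitable bias, some punishing profile is a belief-free equilibrium whenever $1-\omega_i^\Lambda\le(1-B)/(1+A)$ for all $i$. If the monitor is regular, delays are uniform and all nodes have the same discount factor $\omega$, then no punishing profile is a Nash equilibrium unless $1-\omega^\Lambda\le1-B$.
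\end{proposition}
\idea{After tails, the deviator is punished in the same network in which it gained. After heads, it is punished in the intact network. The bias balances the two.}{app:ext}

\section{Discussion and Future Work}\label{sec:disc}
For regular monitors, the optimal effectiveness depends on which in-neighbors hear an accusation, and not on when they hear it. A designer can use~(\ref{eq:v}) to weigh the cost of spreading accusations further against the reduction in the critical ratio.

Three limitations remain. First, for monitors that are not sealed, our converse covers punishing profiles only, and it requires regularity. We do not determine what can be gained by using deliberate defections as signals. Second, the probation length~(\ref{eq:par}) is exponential in the number of links, and we have not tried to minimize it. Third, like~\cite{VR13}, we assume that accusations are relayed faithfully. Punishing a node also harms those it supplies, so strategic relaying on arbitrary directed graphs may lead to a larger critical ratio.

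\appendix

\section{Epidemic Model}\label{app:epi}
\begin{lemma}\label{lem:epi}
Let $i\in\Nn$ and $x,y\in[0,1]^E$.
\begin{enumerate}
\item $r_i[x]$ is nondecreasing in $x$ and does not depend on the coordinates in $E_i$.
\item $|r_i[x]-r_i[y]|\le\sum_e|x_e-y_e|$.
\item Let $F\subseteq E$ and $\eta\in(0,1)$. Obtain $x'$ from $x$ by multiplying the coordinates in $F$ by $1-\eta$, and $x''$ by setting them to zero. Then
$$r_i[x]-r_i[x']\ge\eta^{|F|}\,(r_i[x]-r_i[x'']).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Draw independent uniform variables $U_e\in[0,1]$ and open $e$ when $U_e<x_e$. Reachability is monotone in the set of open links, and a simple path to $i$ uses no link of $E_i$. This gives~1. The open sets for $x$ and $y$ differ with probability at most $\sum_e|x_e-y_e|$, which gives~2.

For~3, realize $x'$ by opening links according to $x$ and then deleting each link of $F$ independently with probability $\eta$. All of $F$ is deleted with probability $\eta^{|F|}$. Hence $r_i[x']\le\eta^{|F|}r_i[x'']+(1-\eta^{|F|})r_i[x]$.\qed
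\end{proof}

For $D\subseteq E_i$, call a simple path from $s$ to $i$ \emph{$D$-free} if its last link is not in $K[D]$. Since $K[D]$ consists of in-links of $i$, the number $r_i^D$ is the probability under $p$ that some $D$-free path is open. Therefore
\begin{equation}\label{eq:free}
r_i[x]\ge r_i^D\quad\mbox{if $x$ agrees with $p$ on all links of all $D$-free paths.}
\end{equation}

\section{Private Monitoring}

\subsection{Generic Results}\label{app:nec}
\subsubsection{Proof of Lemma~\ref{lem:nec}.}
We multiply total utilities by $1-\omega_i$. In equilibrium, $p$ is played forever and $i$ obtains $r_ia_i$. By never forwarding, it obtains at least $(1-\omega_i)r_i\beta_i/\gamma_i>0$. Hence $a_i>0$.

Let $D'=\{f\in E_i:K[f]\subseteq K[D]\}$, which contains $D$. Let $i$ play zero on $D'$ and the target on $E_i\setminus D'$ in every stage. We claim, by induction on the stage, that only links of $D'$ receive the verdict \emph{defect}. The other nodes play their thresholds, so they never receive it. Let $f\in E_i\setminus D'$. If the head of $f$ observed some $e\in D'$, then (M2) would give $K[f]\subseteq K[e]\subseteq K[D]$, a contradiction. So the head of $f$ has received no \emph{defect}, the threshold of $f$ is $p_f$, and $i$ meets it. This proves the claim.

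The threshold of a link can thus leave its target only if both its endpoints observe some $e\in D'$. By (M1) and $K[e]\subseteq K[D]$, such a link lies on no $D$-free path. By~(\ref{eq:free}), the reliability of $i$ is at least $r_i^D$ in every stage. In stage $0$ it is $r_i$. The net benefit of $i$ per message is $a_i+p[D']\ge a_i+p[D]>0$. The Nash condition now gives~(\ref{eq:nec}) with $\delta=\omega_i$.

If $r_i^D=r_i$, then~(\ref{eq:nec}) gives $r_ip[D]\le0$, which is false. So $r_i^D<r_i$, and since $\delta<1$,
\begin{equation}\label{eq:strict}
r_ia_i>r_i^D(a_i+p[D]).
\end{equation}
This says that $a_i>p[D]r_i^D/(r_i-r_i^D)$. Taking the maximum over $D$ gives $\beta_i/\gamma_i>v_i$.

Suppose that delays are uniform. When actions are chosen in stages $0,\ldots,\bar d$, only $i$ and $j$ have received any verdict on $(i,j)$, and $(j,i)$ is not a link. All links outside $E_i$ are therefore at their targets in these $\Lambda$ stages, and the reliability of $i$ is $r_i$. This gives~(\ref{eq:nec}) with $\delta=\omega_i^\Lambda$.\qed

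\subsubsection{Proof of Lemma~\ref{lem:sealed}.}
On the equilibrium path all thresholds equal their targets and all verdicts are \emph{cooperate}. As before, $a_i>0$. Fix a nonempty $D\subseteq E_i$ and let
$$C=\bigcup_{e\in D}R[e],\qquad D'=\{(i,j)\in E_i:j\in C\}\supseteq D.$$
The set $C$ is closed under the links of $G^+-i$. Call the vertices outside $C\cup\{i\}$ \emph{outsiders}. Outsiders observe no link of $D'$, since $R[f]\subseteq C$ for $f\in D'$. They observe no link with tail in $C$, since the monitor is sealed. So a link observed by an outsider either leaves an outsider or goes from $i$ to an outsider.

Let $i$ play zero on $D'$ and the target on its other links, forever. Suppose that no outsider has received \emph{defect} before stage $t$. Then all links with an outsider as an endpoint have their target as threshold up to stage $t$. The outsiders have their equilibrium histories, so they play the target up to stage $t$. Hence all verdicts up to stage $t$ on links that they observe are \emph{cooperate}. By induction, outsiders play the target forever.

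A simple path from $s$ to $i$ that meets $C$ stays in $C$ until its last step, so it ends with a link of $K[D]$. Thus every link of a $D$-free path leaves an outsider. By~(\ref{eq:free}) we obtain~(\ref{eq:nec}) with $\delta=\omega_i$, and we conclude as in the previous proof.\qed

\subsection{Evolution of the Network}\label{app:dc}
\subsubsection{Proof of Lemma~\ref{lem:dc}.}
Fix the strategies of the other nodes and let $i$ see the complete history, which only enlarges its set of strategies. This is a discounted decision problem with bounded rewards. By the one-deviation principle~\cite{Bl}, a strategy is optimal after every history if no change in a single stage is profitable after any history.

Consider a history before stage $t$, with ages $\alpha$, and a deviation in stage $t$ alone. Let $D$ be the set of links on which $i$ plays below the threshold. Its reliability in stage $t$ is $r_i[x^0]$ whatever it does. Its load falls by at most $p[D]$, because thresholds never exceed targets. So it gains at most $r_i[x^0]p[D]$. If $D=\emptyset$, it gains nothing and no verdict changes.

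Otherwise, the other threads are unaffected, and the play in stage $t+m\Lambda$ changes from $x^m$ to $y^m$. Since $\phi$ is nondecreasing, $y^m\le x^m$, so $r_i[y^m]\le r_i[x^m]$. The two vectors differ only on in-links of $i$. Thus $i$ has the same load in both, and this load is at most $\bar p_i$. Its loss in that stage is at least $a_i(r_i[x^m]-r_i[y^m])$. By~(\ref{eq:dc}), the deviation is not profitable.\qed

\subsection{Full Indirect Reciprocity}\label{app:full}
\subsubsection{Proof of Theorem~\ref{thm:full}.}
Assume~(\ref{eq:full}), which implies $a_i>0$. Fix ages and a nonempty $D\subseteq E_i$. For $1\le m\le\tau$, the vector $y^m$ vanishes on all in-links of $i$, so $r_i[y^m]=0$. Also $x^m\ge x^0$, since $\phi$ is nondecreasing. The left side of~(\ref{eq:dc}) is therefore at least
$$r_i[x^0]\,a_i\sum_{m=1}^\tau\omega_i^{m\Lambda}\ \ge\ r_i[x^0]\,\bar p_i\ \ge\ r_i[x^0]\,p[D],$$
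and Lemma~\ref{lem:dc} applies.

If~(\ref{eq:full}) fails for $i$, let $i$ drop all its links in stage $0$ only. It gains $r_i\bar p_i$ and loses exactly $r_ia_i\sum_{m=1}^\tau\omega_i^{m\Lambda}$, which is less.

As $\omega_i$ ranges over $(0,1)$, the sum in~(\ref{eq:full}) ranges over $(0,\tau)$. So~(\ref{eq:full}) can be met if and only if $a_i>\bar p_i/\tau$ for all $i$, which gives the effectiveness. For $\tau=\infty$, summing the series turns~(\ref{eq:full}) into $\omega_i^\Lambda(a_i+\bar p_i)\ge\bar p_i$. With uniform delays, the same inequality follows for any punishing Nash equilibrium from Lemma~\ref{lem:nec}, with $D=E_i$ and $r_i^D=0$.\qed

\subsection{Exclusion with Probation}\label{app:main}
\subsubsection{Proof of Lemma~\ref{lem:key}.}
Write $\Delta_m=r_i[x^m]-r_i[y^m]\in[0,1]$. Let $m\ge\tau$. Every age $\alpha_e+m$ exceeds $\tau$, so each of the at most $M$ factors in~(\ref{eq:theta}) is at least $1-\eta$. Hence $p_f-M\eta\le x_f^m\le p_f$ for every $f$. By Lemma~\ref{lem:epi}(2),
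\begin{equation}\label{eq:clean}
r_i[x^m]\ \ge\ r_i-M^2\eta\ =\ r_i-g/2\qquad\mbox{for all }m\ge\tau .
\end{equation}

\emph{Case 1: $\alpha_e\le\tau$ for every $e\in D$.} Both $x^0$ and $y^\tau$ vanish on $K[D]$ and are at most $p$. So $r_i[x^0]\le r_i^D$ and $r_i[y^\tau]\le r_i^D$. By~(\ref{eq:clean}) and the definition of $g$,
$$\Delta_\tau\ \ge\ r_i-r_i^D-\frac g2\ \ge\ \frac{p[D]\,r_i^D}{\hat a_i}+\frac g2\ \ge\ \frac{p[D]\,r_i[x^0]}{\hat a_i}+\frac g2 .$$
The other terms are nonnegative.

\emph{Case 2: $\alpha_e>\tau$ for some $e\in D$.} Let $\tau<m\le2\tau$. Since $\alpha_e+m>2\tau$, the factor contributed by $e$ is $1$ in $x^m$, while it is $1-\eta$ in $y^m$. No other factor is larger in $y^m$ than in $x^m$. Thus $y^m$ is at most the vector obtained from $x^m$ by multiplying the coordinates in $K[e]$ by $1-\eta$. Setting those coordinates to zero instead would leave reliability at most $r_i^{\{e\}}$, and $r_i^{\{e\}}\le r_i-g$. By Lemma~\ref{lem:epi}(3) and~(\ref{eq:clean}),
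$$\Delta_m\ \ge\ \eta^M\bigl(r_i[x^m]-r_i^{\{e\}}\bigr)\ \ge\ \eta^Mg/2 .$$
By~(\ref{eq:par}), these $\tau$ terms add up to at least $A+g/2$. Finally, $A\ge r_i[x^0]p[D]/\hat a_i$.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}.}
For part~1, note that $x^m=y^m=p$ for $m>2\tau$. Since $\Delta_m\le1$ and $1-\omega_i^{m\Lambda}\le m\Lambda(1-\omega_i)$,
$$\sum_{m=1}^{2\tau}(1-\omega_i^{m\Lambda})\Delta_m\ \le\ \tau(2\tau+1)\Lambda(1-\omega_i)\ \le\ 3\tau^2\Lambda(1-\omega_i)\ \le\ \frac g4 .$$
Combining this with Lemma~\ref{lem:key} and $a_i\ge\hat a_i>0$, we obtain
\begin{equation}\label{eq:margin}
a_i\sum_{m\ge1}\omega_i^{m\Lambda}\Delta_m\ \ge\ r_i[x^0]\,p[D]+\frac{a_ig}4 .
\end{equation}
Lemma~\ref{lem:dc} shows that the profile is a belief-free equilibrium. On its path all ages are infinite, so $p$ is played. The thresholds depend only on the last $2\tau$ stages of the current thread, so a defection alters at most $2\tau$ stages.

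In part~2, (a) implies (c) by part~1 with $b_i=\beta_i/\gamma_i$. Clearly (c) implies (b), and (b) implies (a) by Lemma~\ref{lem:nec}. For any $b>\max_iv_i$, part~1 with all $b_i=b$ gives a profile whose effectiveness contains $[b,\infty)$. By Lemma~\ref{lem:nec}, no ratio at most $\max_iv_i$ lies in the effectiveness of a punishing profile.

Part~3 follows from part~1 and Lemma~\ref{lem:sealed}.\qed

\subsection{Effective Topologies}\label{app:cor}
Open the links according to $p$. Let $U$ be the set of open links $(k,i)$ such that an open path avoiding $i$ leads from $s$ to $k$. For $D\subseteq E_i$,
\begin{equation}\label{eq:U}
r_i-r_i^D=\Pr\bigl[\emptyset\neq U\subseteq K[D]\bigr].
\end{equation}

\subsubsection{Proof of Corollary~\ref{cor:top}.}
Since $r_i^D\le r_i^{\{e\}}$ for $e\in D$, the ratio $v_i$ is finite if and only if $r_i^{\{e\}}<r_i$ for every $e\in E_i$. If $r_i^{\{e\}}<r_i$, then~(\ref{eq:U}) yields a simple path ending in $K[e]$. Conversely, given such a path, its links are the only open ones with positive probability, because $0<p_f<1$ for all $f$. In that event $\emptyset\ne U\subseteq K[e]$.\qed

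\subsubsection{Proof of Corollary~\ref{cor:rate}.}
The sets $Z$ that define $\lambda[D]$ exist: take the complement of a simple path ending in $K[D]$. They are exactly the possible sets of closed links in the event of~(\ref{eq:U}). Hence
$$r_i-r_i^D=\sum_Zz^{|Z|}(1-z)^{|E|-|Z|}=n[D]\,z^{\lambda[D]}(1+O(z)).$$
For $e\in D$ we have $\lambda[D]\le\lambda[\{e\}]$, so $\lambda_i=\max_D\lambda[D]$. If $\lambda[D]=0$, then $r_i^D=0$ and the term of $D$ in~(\ref{eq:v}) is zero. If $\lambda[D]\ge1$, then $i$ is reachable in $G-K[D]$, so $r_i^D=1-O(z)$. The term of $D$ is then $(1+O(z))z^{-\lambda[D]}|D|/n[D]$. Taking the maximum and adding $\bar p_i=O(1)$ gives the result.\qed

\subsubsection{Proof of Corollary~\ref{cor:dir}.}
Let $w$ be the largest term of~(\ref{eq:v}) over sets with one element. If $w=\infty$, there is nothing to prove. Otherwise, the events $\emptyset\neq U\subseteq K[e]$ for $e\in D$ are disjoint, and each implies the event in~(\ref{eq:U}). Therefore
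$$p[D]\,r_i^D\le\sum_{e\in D}p_e\,r_i^{\{e\}}\le w\sum_{e\in D}\bigl(r_i-r_i^{\{e\}}\bigr)\le w\,(r_i-r_i^D),$$
so the term of $D$ is at most $w$.\qed

\section{Errors and Patience}\label{app:ext}
\subsubsection{Proof of Proposition~\ref{prop:noise}.}
As in Lemma~\ref{lem:dc}, consider a deviation in stage $t$ alone, with set $D$, and use the same errors with and without the deviation. The gain is at most $r_i[x^0]p[D]$. If $D=\emptyset$, no verdict changes. Otherwise only verdicts of stage $t$ change, so only the stages $t+m\Lambda$ with $1\le m\le2\tau$ are affected.

In each of these stages the utility of $i$ lies between $0$ and $a_i+\bar p_i\le(1+A)a_i$. So the discounted loss, with or without errors, has absolute value at most $2\tau(1+A)a_i$. It equals the error-free loss unless an error occurs in a stage $t+m\Lambda$ with $0\le m<2\tau$. This has probability at most $2\tau M\xi$. The expected loss thus falls short of the error-free loss by at most
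$$8\tau^2M\xi(1+A)a_i\le a_ig/4.$$
By~(\ref{eq:margin}), which holds for every vector of ages, the deviation is not profitable.

In equilibrium, a stage plays $p$ unless an error occurred in the preceding $2\tau$ stages of its thread. This gives the last claim.\qed

\subsubsection{Proof of Proposition~\ref{prop:coin}.}
Let heads have probability $\epsilon=B/(A+B)$. Each thread has a state $X\subseteq E^*$, initially empty. The links of $K[X]$ have threshold zero, and the others have their target. Let $Y$ be the set of links with verdict \emph{defect} in a stage. The next state of that thread is $X\cup Y$ after tails and $Y$ after heads. Whether $f\in K[X]$ depends only on the coins and on earlier verdicts of the thread on links $e$ with $f\in K[e]$. Both endpoints of $f$ know these, so this is a threshold rule.

Fix $i$, put $\delta=\omega_i^\Lambda$, and let $u[X]$ be the utility of $i$ in state $X$ when all play their thresholds. Its reliability there is $r_i^X$. If nobody defects, the state remains $X$ until the first heads and is empty afterwards. The value of the thread in state $X$ is therefore $u[X]/(1-\delta(1-\epsilon))$ plus a constant independent of $X$.

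A single deviation on a nonempty $D\subseteq E_i$ in state $X$ gains at most $r_i^Xp[D]$. It loses
$$L=\frac{\delta}{1-\delta(1-\epsilon)}\Bigl((1-\epsilon)\bigl(u[X]-u[X\cup D]\bigr)+\epsilon\bigl(u[\emptyset]-u[D]\bigr)\Bigr).$$
The hypothesis says that $\delta\ge(A+B)/(1+A)$. The first factor of $L$ increases with $\delta$ and equals $A+B$ at that value. Adding $D$ to a state does not change the load of $i$, which is at most $\bar p_i$. Hence
\begin{align*}
L&\ge A\,a_i\bigl(r_i^X-r_i^{X\cup D}\bigr)+B\,a_i\bigl(r_i-r_i^D\bigr)\\
&\ge p[D]\bigl(r_i^X-r_i^{X\cup D}\bigr)+p[D]\,r_i^D\ \ge\ p[D]\,r_i^X,
\end{align*}
where the last step uses $r_i^{X\cup D}\le r_i^D$. The one-deviation principle gives the first claim.

For the second claim, the proof of Lemma~\ref{lem:nec} applies to every realization of the coins. With $\delta=\omega^\Lambda$, rearranging~(\ref{eq:nec}) and then using~(\ref{eq:strict}) gives
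$$\delta\ \ge\ \frac{p[D]}{r_i-r_i^D}\cdot\frac{r_i}{a_i+p[D]}\ \ge\ \frac{p[D]}{r_i-r_i^D}\cdot\frac{r_i^D}{a_i}.$$
Taking the maximum over $i$ and $D$ yields $\omega^\Lambda\ge B$.\qed

\end{document}
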